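# The Occam penalty of differentially private Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwarz's approximation charges a Bayes factor $\frac12\log n$ for each parameter of the alternative. We ask what the charge becomes when the Bayes factor is computed from an $\varepsilon$-differentially private release. Consider a simple null and a smooth $d$-dimensional alternative that remains identifiable after its likelihood ratio is clamped. If the log-likelihood ratio of one observation has range greater than $\varepsilon$, the largest attainable log Bayes factor is the clamped log-likelihood ratio minus $\frac{d+1}{2}\log n$, up to a bounded error. Privacy thus counts as exactly one more parameter. If the range is less than $\varepsilon$, the penalty remains $\frac d2\log n$. A single release attains these bounds for all priors, so an entire Bayes factor function costs one privacy budget. The case $d=0$ closes a logarithmic gap in the theory of private e-values. We apply the results to $z$, $t$, $\chi^2$ and $F$ statistics with non-local priors. We also find the penalty for multinomial data, where it can be smaller than Schwarz's.

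**Keywords:** Bayes factor functions, differential privacy, e-values, non-local priors, Schwarz criterion.

## 1 Introduction

Studies based on confidential records need to report the strength of their evidence without exposing any participant. Chakraborty and Datta (2024) proposed differentially private Bayes factors for this purpose. They split the data into blocks, compute a test statistic in each block, bound the block Bayes factors through a mixture prior, and add Laplace noise to their average logarithm. They choose non-local priors so that evidence accumulates quickly, and they plot the result against the effect size that indexes the prior.

This raises a question about the quantity that separates a Bayes factor from a likelihood ratio, namely the penalty for unknown parameters. *What is that penalty for the best private Bayes factor, and can one release achieve it for every prior?* We first fix the necessary notions.

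### 1.1 Bayes factors and the Schwarz approximation

Let $X=(X_1,\dots,X_n)$ be independent and identically distributed. The $X_i$ may be records or block test statistics. Under $\mathrm H_0$ their law is $Q$. Under $\mathrm H_1$ it is $P_\theta=f_\theta Q$, where $f_\theta>0$ and $\theta\in\Theta\subset\mathbb R^d$ has prior $\Pi$. Write $\ell_\theta=\log f_\theta$. In regular models, when $\theta$ is true, the log Bayes factor is
$$\sum_{i=1}^n\ell_\theta(X_i)-\frac d2\log n+O_p(1)\tag{1.1}$$
(Schwarz, 1978; Clarke and Barron, 1990). When the null is true, non-local priors make the Bayes factor decay faster (Johnson and Rossell, 2010). A *Bayes factor function* reports the Bayes factor along a family of priors (Johnson et al., 2023).

### 1.2 Differential privacy

**Definition 1** (Dwork et al., 2006). A release $O\sim K(\cdot\mid X)$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $K(E\mid x)\le e^\varepsilon K(E\mid x')$ for all events $E$ and all $x,x'$ that differ in one coordinate. The *global sensitivity* of a function is its largest change over such pairs.

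A log Bayes factor with noise added is no longer a log ratio of marginal densities. We therefore study the Bayes factor of a reader who sees only the release.

**Definition 2.** Let $m_0$ and $p_\theta$ be the densities of $O$ under $Q^n$ and $P_\theta^n$, and let $m_1=\int p_\theta\,\Pi(d\theta)$. The *Bayes factor of the release* is $\mathrm{BF}_{10}=m_1(O)/m_0(O)$. The *optimal expected weight of evidence* is
$$W_n(\Pi)=\sup_{K\ \varepsilon\text{-DP}}\int \mathrm E_\theta\log \mathrm{BF}_{10}\ \Pi(d\theta).$$

A function $B=B(O)\ge0$ with null expectation $\mathrm E_0B\le1$ is an *e-value*. Every $\mathrm{BF}_{10}$ is one.

### 1.3 Relevant literature

Peña and Barrientos (2021) privatize Bayes factors and information criteria by censoring them within blocks. Like Chakraborty and Datta (2024), they study consistency and do not bound what other releases could achieve.

Clamped likelihood ratios go back to Huber (1965). Canonne et al. (2019) showed that they give private tests of simple hypotheses with optimal sample complexity, up to constants. For a simple alternative $P$, the exact rate of evidence is
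$$D=\min_{\widetilde P}\big\{\mathrm{KL}(\widetilde P\,\|\,Q)+\varepsilon\,\mathrm{TV}(P,\widetilde P)\big\}.\tag{1.2}$$
This quantity appears for Bernoulli laws in Azize et al. (2025).

The closest work is Jacobsen et al. (2026), which builds on the private e-values of Csillag and Mesquita (2025). For general simple hypotheses, they prove
$$nD-\log(nD)-O(1)\le W_n\le nD,\tag{1.3}$$
and they name composite hypotheses as a next step. The gap in (1.3) is as large as the Schwarz penalty for two parameters, so these bounds cannot settle our question.

Our clamped function and coupling are those of Jacobsen et al. Averaging a converse over the parameter follows Rissanen (1986). The statistic we release is modelled on the marginal likelihood identity of Besag (1989) and Chib (1995). Ding et al. (2019) gave a different instance of extra output at no privacy cost, for noisy maxima.

### 1.4 Our contributions

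We make three contributions.

1. We prove an upper bound on every private Bayes factor that contains a new term $\frac12\log n$. For simple hypotheses it closes the gap in (1.3): $W_n=nD-\frac12\log n+O(1)$ whenever clamping occurs (Theorem 2.3).
2. We show that a private pilot estimate can be released together with a score that already uses the full budget, with total privacy loss still $\varepsilon$ (Theorem 2.4).
3. We obtain the private analogue of (1.1) for composite alternatives, with matching bounds (Theorems 3.1 and 3.2). The optimal release does not depend on the prior, and it retains the fast rate of non-local priors under the null.

Section 2 develops the two main tools. Section 3 treats composite alternatives and common test statistics, and Section 4 treats multinomial data. The longer proofs are in the supplementary material, which follows the discussion.

## 2 General framework

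Throughout, $\varepsilon>0$ is fixed, $|\cdot|$ is the $\ell_1$ norm, and $\operatorname{osc}g=\sup g-\inf g$. We use versions of log-likelihood ratios whose suprema and infima equal the essential ones. Constants $C$ may change from line to line and never depend on $n$.

### 2.1 Clamped likelihood and coupling

Fix $P=fQ$ with $f>0$, and put $\ell=\log f$. If $\operatorname{osc}\ell\le\varepsilon$, let $g=\ell$. Otherwise let
$$g=\max\{c,\min\{\ell,c+\varepsilon\}\},\qquad\text{where }\int e^g\,dQ=1.\tag{2.1}$$
The integral is continuous and strictly increasing in $c$, from $0$ to $\infty$, so $c$ is unique. In both cases $\operatorname{osc}g\le\varepsilon$ and $|g|\le\varepsilon$. Define
$$\widetilde P=e^gQ,\qquad T(x)=\sum_{i=1}^n g(x_i),\qquad D=\int g\,dP.$$
This $D$ agrees with (1.2), and $\widetilde P$ is the minimizer there (Jacobsen et al., 2026, Theorems 2.2 and 2.3).

Suppose that $\operatorname{osc}\ell>\varepsilon$. The measures $(f-e^g)_+Q$ and $(e^g-f)_+Q$ have the same positive mass. They are carried by $\{\ell>c+\varepsilon\}$ and $\{\ell<c\}$, respectively. Let $\rho=(1-fe^{-g})_+$.

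Draw $\widetilde X_i\sim\widetilde P$ independently. With probability $\rho(\widetilde X_i)$, let $X_i$ be a fresh draw from the normalized measure $(f-e^g)_+Q$. Otherwise let $X_i=\widetilde X_i$. Then $X\sim P^n$, and each replacement raises $g$ by exactly $\varepsilon$. Thus
$$\widetilde X\sim\widetilde P^n,\qquad N=\#\{i:X_i\ne\widetilde X_i\},\qquad T(X)=T(\widetilde X)+\varepsilon N.\tag{2.2}$$
When $\operatorname{osc}\ell\le\varepsilon$, (2.2) holds with $X=\widetilde X$.

### 2.2 Properties

The first lemma shows that uncertainty about $N$ is subtracted from the evidence.

**Lemma 2.1.** *Let $(X,\widetilde X,N)$ be any triple satisfying (2.2), and let $A=\max_k\mathrm P(N=k\mid\widetilde X)$. For every $\varepsilon$-DP release $O$ of $X$ and every measurable $G\ge0$,*
$$\mathrm P\big\{G(O,\widetilde X)>A\,e^{T(X)}\big\}\le\frac1{1-e^{-\varepsilon}}\iint G(o,x)\,K(do\mid x)\,Q^n(dx).$$

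**Lemma 2.2.** *If $\operatorname{osc}\ell>\varepsilon$, the coupling of Section 2.1 satisfies $\mathrm EA\le(n\sigma^2)^{-1/2}$, where $\sigma^2=\int\rho(1-\rho)\,d\widetilde P>0$.*

So $N$ is spread over about $\sqrt n$ values. It behaves like one more parameter, which also has about $\sqrt n$ distinguishable values.

**Theorem 2.3** (Simple alternatives). *If $\operatorname{osc}\ell>\varepsilon$, then for every $n$,*
$$nD-\frac12\log\Big\{\frac{\pi e}{8}(n\varepsilon^2+8)\Big\}\le W_n\le nD-\frac12\log(n\sigma^2)+\log\frac{e}{1-e^{-\varepsilon}}.$$

These three results are proved in Section S.1.

### 2.3 Releasing a pilot estimate at no cost

For a composite alternative, the right clamp depends on the unknown $\theta$, so we need a pilot estimate. Paying a budget $\eta$ for the pilot by ordinary composition would mean clamping to width $\varepsilon-\eta$. By (1.2), this lowers $nD$ by at least $n\eta\,\mathrm{TV}(P,\widetilde P)$. The next theorem avoids that loss.

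**Theorem 2.4.** *Let $h(v\mid x)>0$ be a probability density in $v$. Suppose that, for each $v$, $\log h(v\mid\cdot)$ has global sensitivity at most $\eta\in(0,\varepsilon)$, and $T_v$ has global sensitivity $\Delta_v\le\varepsilon$. Put*
$$\alpha_v=\frac{\varepsilon+\eta}{\Delta_v+\eta},\qquad\beta=\frac{\varepsilon-\eta}{\varepsilon+\eta}.$$
*Draw $V\sim h(\cdot\mid x)$, then draw $Z$ with density proportional to $\min(e^{-\alpha_Vz},e^{\beta z})$, and set*
$$Y=T_V(x)-\log h(V\mid x)+Z.$$
*Then $(V,Y)$ is $\varepsilon$-DP. If also $\mathrm E_0e^{T_v}\le1$ for all $v$, then*
$$m_0(v,y)\le e^{-y},\qquad\text{and}\qquad\int e^ym_0(v,y)\,dy\le\frac{\alpha_v}{\alpha_v-1}\ \text{ when }\Delta_v<\varepsilon.\tag{2.3}$$

*Proof.* Write $\alpha=\alpha_v\ge1$ and $h=h(v\mid x)$. The normalizing constant of the noise is $a=\alpha\beta/(\alpha+\beta)<1$. Given $x$, the log density of $(V,Y)$ is
$$\log a+\min\big\{\alpha(T_v-y)-(\alpha-1)\log h,\ \ \beta(y-T_v)+(1+\beta)\log h\big\}.$$
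The first entry has sensitivity at most $\alpha\Delta_v+(\alpha-1)\eta=\varepsilon$. The second has sensitivity at most $\beta\varepsilon+(1+\beta)\eta=\varepsilon$. Their minimum therefore has sensitivity at most $\varepsilon$, which proves privacy.

The noise density is at most $e^{-z}$, so the density of $(V,Y)$ given $x$ is at most $e^{T_v(x)-y}$. Integrating over $Q^n$ gives the first bound. For the second,
$$\int e^ym_0(v,y)\,dy=\mathrm E_0e^{T_v}\cdot a\Big(\frac1{\alpha-1}+\frac1{1+\beta}\Big)\le\frac{\alpha}{\alpha-1}.\qquad\square$$

## 3 Differentially private Bayes factors for composite alternatives

### 3.1 Assumptions and algorithm

Attach a subscript $\theta$ to the objects of Section 2.1. Let $\Theta_<$ and $\Theta_>$ be the sets on which $\operatorname{osc}\ell_\theta<\varepsilon$ and $\operatorname{osc}\ell_\theta>\varepsilon$. Put $\kappa_\theta=0$ on $\Theta_<$ and $\kappa_\theta=1$ on $\Theta_>$. We assume that $\Theta$ is open and that the following hold.

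- **(A1)** For each $x$, $f_\theta(x)$ is continuously differentiable in $\theta$. For each compact $\mathcal K\subset\Theta$, $\sup_{\theta\in\mathcal K}(f_\theta+|\nabla\ell_\theta|)\in L^4(Q)$. The map $\theta\mapsto\operatorname{osc}\ell_\theta\in[0,\infty]$ is continuous.
- **(A2)** There is a statistic $\psi$ with values in $[0,1]^d$ such that $\mathrm E_\theta\psi(X_1)=\theta$.
- **(A3)** For $\theta\in\Theta_>$, the coordinates of $\nabla f_\theta$, restricted to $\{c_\theta<\ell_\theta<c_\theta+\varepsilon\}$, are linearly independent in $L^2(Q)$.

Assumption (A2) is a choice of parametrization. It is available whenever some bounded $d$-dimensional statistic has a one-to-one mean map with nonsingular derivative. Assumption (A3) says that every direction of the parameter still affects the unclamped observations. Section 4 shows what happens when it fails.

**Algorithm 1** (Prior-free release).

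**Input.** The data $x$, the budget $\varepsilon$, the family $\{f_\theta\}$ and the statistic $\psi$.

1. Put $b=\varepsilon\sqrt n/(2d)$ and $\bar\psi=n^{-1}\sum_i\psi(x_i)$. Draw $V$ from $h(v\mid x)=(b/2)^de^{-b|v-\bar\psi|}$.
2. Compute $T_V(x)=\sum_ig_V(x_i)$, where $g_v=0$ for $v\notin\Theta$.
3. Form $Y$ as in Theorem 2.4, with $\eta=\varepsilon/2$ and $\Delta_v=\operatorname{osc}g_v$.

**Output.** The pair $(V,Y)$.

The sensitivity of $\log h$ is at most $bd/n\le\varepsilon/2$, and $\mathrm E_0e^{T_v}=1$. Hence the output is $\varepsilon$-DP and satisfies (2.3).

### 3.2 Optimal convergence rates

The private counterpart of (1.1) is
$$S_\theta=T_\theta(X)-\frac{d+\kappa_\theta}{2}\log n.$$

**Theorem 3.1** (No release does better). *Assume (A1)–(A3), and let $\mathcal K\subset\Theta_<\cup\Theta_>$ be compact. There is a constant $C$ such that, for every $n$, every $\varepsilon$-DP release and every e-value $B$ computed from it,*
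$$\int_{\mathcal K}\mathrm E_\theta(\log B-S_\theta)_+\,d\theta\le C.$$

The bound covers every Bayes factor, even when the release is tailored to the prior. If $\theta$ is drawn from any density on $\Theta_<\cup\Theta_>$, it gives $\log B\le S_\theta+O_p(1)$ by Markov's inequality. Averaging over $\theta$ is necessary, since an e-value aimed at a single $\theta$ pays only the penalty in Theorem 2.3.

**Theorem 3.2** (One release attains the bound). *Assume (A1) and (A2), and let $\mathrm{BF}_{10}$ be the Bayes factor of Algorithm 1. Write $\Pi_n(\theta)=\Pi\{v:|v-\theta|\le n^{-1/2}\}$.*

*(a) For compact $\mathcal K\subset\Theta_<\cup\Theta_>$, there are $C$ and $n_0$ such that, for all $n\ge n_0$, all $\theta\in\mathcal K$ and all priors,*
$$\mathrm E_\theta\Big(T_\theta(X)+\log\Pi_n(\theta)-\frac{\kappa_\theta}2\log n-\log\mathrm{BF}_{10}\Big)_+\le C.$$

*(b) If $\Pi$ has a density that is continuous and positive at $\theta\in\Theta_<\cup\Theta_>$, then under $P_\theta$,*
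$$\log\mathrm{BF}_{10}=T_\theta(X)-\frac{d+\kappa_\theta}{2}\log n+O_p(1).$$

*(c) If $\Pi\{\theta:|\theta-\mathrm E_0\psi|\le r\}\le Cr^\gamma$ for all $r>0$, then $\mathrm{BF}_{10}=O_p(n^{-\gamma/2})$ under $\mathrm H_0$.*

**Corollary 3.2.1.** *Assume (A1)–(A3). If $\Pi$ has a bounded density and compact support in $\Theta_<\cup\Theta_>$, then*
$$W_n(\Pi)=n\int D_\theta\,\Pi(d\theta)-\frac{d+\Pi(\Theta_>)}2\log n+O(1),$$
*and Algorithm 1 attains $W_n(\Pi)$ up to $O(1)$.*

The proofs are in Section S.2. They also show that, in case (b), $\log\mathrm{BF}_{10}=Y-\frac{\kappa_\theta}2\log n+O_p(1)$. The released number $Y$ therefore gives the private Schwarz approximation directly.

### 3.3 Bayes factors based on test statistics

Now let the $X_i$ be statistics from $n$ blocks of fixed size, which is the asymptotic regime of Chakraborty and Datta (2024). The blocks share a non-centrality parameter $\lambda$, and $\mathrm H_0$ says that $\lambda=0$.

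A record affects only one block, so a release that is $\varepsilon$-DP in the $X_i$ is also $\varepsilon$-DP in the records. Optimality here refers to all such releases. For the $z$ test with blocks of size one, these are all private releases of the data.

In the table, $M$ is the moment generating function of the $\chi_{\nu+1}$ distribution.

| Law | $f_\lambda(x)$ | $\operatorname{osc}\ell_\lambda$, $\lambda\ne0$ |
|---|---|---|
| $\mathrm N(\lambda,1)$ | $e^{\lambda x-\lambda^2/2}$ | $\infty$ |
| $\mathrm T_\nu(\lambda)$ | $e^{-\lambda^2/2}M\big(\lambda x/\sqrt{\nu+x^2}\big)$ | $\log\{M(\lvert\lambda\rvert)/M(-\lvert\lambda\rvert)\}$ |
| $\chi^2_k(\lambda)$ | $e^{-\lambda/2}\,{}_0F_1(\frac k2;\frac{\lambda x}4)$ | $\infty$ |
| $\mathrm F_{k,m}(\lambda)$ | $e^{-\lambda/2}\,{}_1F_1\big(\frac{k+m}2;\frac k2;\frac{\lambda kx}{2(m+kx)}\big)$ | $\log{}_1F_1(\frac{k+m}2;\frac k2;\frac\lambda2)$ |

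We use the same non-local priors as Chakraborty and Datta. Their densities are proportional to $\lambda^2e^{-\lambda^2/(2\tau^2)}$ for $z$ and $t$, and to $\lambda^{k/2}e^{-\lambda/(2\tau^2)}$ for $\chi^2$ and $F$. Put $\gamma=3$ in the first case and $\gamma=k/2+1$ in the second.

**Corollary 3.2.2** ($z$, $t$, $\chi^2$ and $F$ tests). *After reparametrization, each family satisfies (A1)–(A3) on $\{\lambda\neq0\}$. For every $\tau>0$, the same output of Algorithm 1 gives*
$$\log\mathrm{BF}_{10}=O_p(1)+\begin{cases}-\frac\gamma2\log n,&\lambda=0,\\[2pt] \sum_i\ell_\lambda(X_i)-\frac12\log n,&0<\operatorname{osc}\ell_\lambda<\varepsilon,\\[2pt] \sum_ig_\lambda(X_i)-\log n,&\operatorname{osc}\ell_\lambda>\varepsilon.\end{cases}$$
*The rate at $\lambda=0$ equals that of the non-private Bayes factor based on $X$.*

Privacy therefore doubles the penalty for $z$ and $\chi^2$ statistics at every nonzero effect. For $t$ and $F$ statistics, it doubles the penalty beyond a critical effect size, which can be read from the table.

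It matters that $\lambda$ is common to the blocks. If each block has its own parameter, as in Chakraborty and Datta, the untruncated log Bayes factor is a sum of block terms. For the $z$ test each term is $O(1+x^2)$, so its mean is continuous in $\lambda$. By Jensen's inequality that mean is negative at $\lambda=0$. The sum therefore drifts towards the null for all small nonzero effects, whereas the drift $D_\lambda$ in Corollary 3.2.2 is positive.

## 4 Test for multinomial proportions

Let $Q$ be a positive distribution on $k$ cells, and let $\theta$ range over the open simplex, so that $d=k-1$. Here (A3) fails, because clamping erases some of the parameters.

Partition the cells into sets $L$, $I$ and $H$, with $L$ and $H$ nonempty. Let $\Theta(L,I,H)$ be the open set of $\theta\in\Theta_>$ for which $\ell_\theta$ lies below $c_\theta$ on $L$, above $c_\theta+\varepsilon$ on $H$, and strictly between these values on $I$.

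**Theorem 4.1.** *Let $I$ have $r$ cells. If $\Pi$ has a bounded density and compact support in $\Theta(L,I,H)$, then*
$$W_n(\Pi)=n\int D_\theta\,\Pi(d\theta)-\frac{r+2}2\log n+O(1).$$

The proof is in Section S.3. With exactly two clamped cells, the penalty is again $\frac{d+1}2\log n$. With four or more, it is smaller than Schwarz's, although the leading term is also smaller than its non-private value.

For example, test the uniform law on four cells against alternatives near $\frac14(1,1,1,1)+\delta(1,-1,-1,1)$, where $0<\delta<\frac14$. If $(1+4\delta)/(1-4\delta)>e^\varepsilon$, then $r=0$. The penalty is $\log n$, compared with $\frac32\log n$ without privacy.

## 5 Discussion

In the settings above, the private Occam penalty has two sources. One is the part of the parameter on which the clamped evidence depends. The other is the number of replacements that separate the data from a sample drawn from $\widetilde P$. Both costs are unavoidable, and the construction of Theorem 2.4 incurs no others beyond a constant.

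Several limitations remain.

- We have not determined the constant term or the penalty at $\operatorname{osc}\ell_\theta=\varepsilon$.
- The expansions hold for fixed $\varepsilon$ and $\theta$. For small effects $\sigma^2$ is tiny, and the new term in Theorem 2.3 matters only once $n\sigma^2$ is large.
- The exact Bayes factor of Algorithm 1 has no closed form.
- Nuisance parameters are handled only through block statistics. The optimal penalty for a composite null tested on raw records is open.

## Supplementary material

### S.1 Proofs for Section 2

**Proof of Lemma 2.1.** Condition on $(X,\widetilde X)$ and apply Definition 1 once for each of the $N$ changed coordinates. The conditional probability of the event is at most
$$e^{\varepsilon N}K\big(\{o:Ae^{\varepsilon N}<G(o,\widetilde X)e^{-T(\widetilde X)}\}\mid\widetilde X\big).$$
Average over $N$ given $\widetilde X$, using $\mathrm P(N=k\mid\widetilde X)\le A$. The result is at most
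$$\int\sum_{k\ge0}Ae^{\varepsilon k}\,\mathbf 1\big\{Ae^{\varepsilon k}<G(o,\widetilde X)e^{-T(\widetilde X)}\big\}\,K(do\mid\widetilde X).$$
The sum is geometric, so it is at most $G(o,\widetilde X)e^{-T(\widetilde X)}/(1-e^{-\varepsilon})$. Integrating against $\widetilde P^n=e^TQ^n$ completes the proof. $\square$

**Proof of Lemma 2.2.** We have $0<\rho<1$ on the non-null set $\{\ell<c\}$, so $\sigma^2>0$. Given $\widetilde X$, the count $N$ is a sum of independent Bernoulli variables with variances $w_i=\rho(\widetilde X_i)\{1-\rho(\widetilde X_i)\}$. Fourier inversion gives
$$A\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i\{1-4w_i\sin^2(u/2)\}^{1/2}du\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i\Big(1-\frac{2w_iu^2}{\pi^2}\Big)du.$$
The $w_i$ are independent with mean $\sigma^2$. Hence
$$\mathrm EA\le\frac1{2\pi}\int_{\mathbb R}e^{-2n\sigma^2u^2/\pi^2}du=\Big(\frac{\pi}{8n\sigma^2}\Big)^{1/2}.\qquad\square$$

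**Proof of Theorem 2.3.** Apply Lemma 2.1 with $G=e^{-u}\mathrm{BF}_{10}$. The variable $\log\mathrm{BF}_{10}-T(X)-\log A$ exceeds $u$ with probability at most $e^{-u}/(1-e^{-\varepsilon})$. Its mean is therefore at most $1-\log(1-e^{-\varepsilon})$. Jensen's inequality and Lemma 2.2 give $\mathrm E\log A\le-\frac12\log(n\sigma^2)$, which proves the upper bound.

For the lower bound, release $Y=T(X)+Z$ with $Z$ standard Laplace. This is $\varepsilon$-DP, and $m_0(y)\le\frac12e^{-y}\mathrm E_0e^T=\frac12e^{-y}$. Under $P$, $Y$ has mean $nD$ and variance at most $n\varepsilon^2/4+2$. The normal law maximizes entropy for a given variance, so
$$\mathrm E\log\mathrm{BF}_{10}\ge nD+\log2+\mathrm E\log m_1(Y)\ge nD+\log2-\tfrac12\log\{2\pi e(n\varepsilon^2/4+2)\}.\qquad\square$$

### S.2 Proofs for Section 3

We repeatedly use $(\log u)_+\le u$. Let $\|\cdot\|$ be the norm of $L^2(Q)$.

Fix a compact $\mathcal K\subset\Theta$, and choose $r_0>0$ so that the closed $r_0$-neighbourhood of $\mathcal K$ lies in $\Theta$. For $\theta\in\mathcal K$ and $|v-\theta|\le r_0$, (A1) and the mean value theorem give
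$$\|f_v-f_\theta\|\le C|v-\theta|,\qquad\mathrm{KL}(P_\theta\|P_v)\le\int(f_\theta-f_v)(\ell_\theta-\ell_v)\,dQ\le C|v-\theta|^2.\tag{S.1}$$

**Lemma S.1.** *For $\theta\in\mathcal K$ and $v\in\mathbb R^d$, the function $\delta=g_v-g_\theta$ satisfies $|\mathrm E_\theta\delta|+\mathrm E_\theta\delta^2\le C|v-\theta|^2$.*

*Proof.* Since $|\delta|\le2\varepsilon$, we may assume $|v-\theta|\le r_0$. In the coupling at $\theta$, a replacement raises $g_\theta$ by $\varepsilon$ and raises $g_v$ by at most $\varepsilon$. Thus $\delta(X_1)\le\delta(\widetilde X_1)$, which gives
$$\int\delta\,(f_\theta-e^{g_\theta})\,dQ\le0,\qquad\mathrm E_\theta e^\delta\le\int e^{g_v}dQ=1.$$
Exchanging $\theta$ and $v$ gives $\int\delta(f_v-e^{g_v})\,dQ\ge0$ and $\mathrm E_ve^{-\delta}\le1$. Combining the two linear inequalities, and using $g_v,g_\theta\ge-\varepsilon$,
$$e^{-\varepsilon}\|\delta\|^2\le\int\delta\,(e^{g_v}-e^{g_\theta})\,dQ\le\int\delta\,(f_v-f_\theta)\,dQ.$$
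Hence $\|\delta\|\le e^\varepsilon\|f_v-f_\theta\|$. By Jensen's inequality, $\mathrm E_\theta\delta\le0\le\mathrm E_v\delta$. Therefore
$$|\mathrm E_\theta\delta|\le\int\delta\,(f_v-f_\theta)\,dQ\le e^\varepsilon\|f_v-f_\theta\|^2.$$
Finally, $e^\delta\ge1+\delta+\frac12e^{-2\varepsilon}\delta^2$ and $\mathrm E_\theta e^\delta\le1$ give $\mathrm E_\theta\delta^2\le2e^{2\varepsilon}|\mathrm E_\theta\delta|$. Now apply (S.1). $\square$

**Proof of Theorem 3.1.** By compactness, it suffices to integrate over a small ball $U$ around an arbitrary $\theta_0\in\mathcal K$.

*Step 1: locating $\theta$ from $\widetilde X$.* We claim that, for small $U$, there is a set $E$ such that $g_\theta=\ell_\theta$ on $E$ for all $\theta\in U$, and
$$J=\int_E\nabla f_{\theta_0}\nabla f_{\theta_0}^{\mathsf T}\,dQ$$
is nonsingular.

If $\theta_0\in\Theta_<$, take $E$ to be the whole space. Differentiating (A2) gives $\int\psi\nabla f_{\theta_0}^{\mathsf T}dQ=I_d$, so $J$ is nonsingular.

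If $\theta_0\in\Theta_>$, note that the integral in (2.1) is jointly continuous in $(\theta,c)$ and strictly increasing in $c$. Hence $c_\theta$ is continuous. The sets
$$E_j=\{x:c_\theta<\ell_\theta(x)<c_\theta+\varepsilon\text{ whenever }|\theta-\theta_0|\le1/j\}$$
then increase to the set in (A3), and we take $E=E_j$ with $j$ large. By bounded convergence $\sigma_\theta^2$ is also continuous, so we may assume that it is bounded away from zero on $U$.

Put $\phi=\mathbf 1_E\nabla f_{\theta_0}$ and $\mu(\theta)=\int\phi\,d\widetilde P_\theta=\int\phi f_\theta\,dQ$. By (A1), $\mu$ is continuously differentiable, with derivative $J$ at $\theta_0$. Shrink $U$ so that $\mu$ is one-to-one, with Jacobian determinant bounded away from zero. Let $\xi_\theta(x)=\sqrt n\,|n^{-1}\sum_i\phi(x_i)-\mu(\theta)|$. The bound $\widetilde P_\theta\le e^\varepsilon Q$ and a change of variables give, respectively,
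$$\mathrm E\,\xi_\theta(\widetilde X)\le C,\qquad\sup_x\int_Un^{d/2}e^{-\xi_\theta(x)}d\theta\le C.\tag{S.2}$$

*Step 2: applying Lemma 2.1.* At each $\theta\in U$, take $G(o,x)=e^{-u}B(o)n^{d/2}e^{-\xi_\theta(x)}$, and put
$$\Lambda_\theta=\log B-T_\theta(X)+\tfrac d2\log n-\xi_\theta(\widetilde X)-\log A_\theta.$$
Integrate the lemma over $U$. By (S.2) and $\mathrm E_0B\le1$,
$$\int_U\mathrm P_\theta(\Lambda_\theta>u)\,d\theta\le Ce^{-u}.$$
Thus $\int_U\mathrm E_\theta(\Lambda_\theta)_+\,d\theta\le C$. Moreover,
$$(\log B-S_\theta)_+\le(\Lambda_\theta)_++\xi_\theta(\widetilde X)+n^{\kappa_\theta/2}A_\theta.$$
The last term has bounded mean, by Lemma 2.2 if $\kappa_\theta=1$ and because $A_\theta=1$ otherwise. No constant depends on the release or on $B$. $\square$

**Proof of Theorem 3.2.** Let the observations have any law $P$, and put $\theta_*=\int\psi\,dP$. Hoeffding's lemma, applied to each of the $2^d$ sign patterns, gives $\mathrm Ee^{2b|\bar\psi-\theta_*|}\le2^de^{\varepsilon^2/8}$. By the triangle inequality,
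$$\{\mathrm E\,h(v\mid X)^2\}^{1/2}\le Cn^{d/2}e^{-b|v-\theta_*|},\qquad\text{and hence}\qquad\mathrm E|V-\theta_*|^2\le C/n.\tag{S.3}$$
Steps 1–3 below are uniform over $\theta\in\mathcal K$.

*Step 1: the released score.* Lemma S.1 gives
$$\{\mathrm E_\theta(T_v-T_\theta)^2\}^{1/2}\le C\big(\sqrt n|v-\theta|+n|v-\theta|^2\big).$$
By the Cauchy–Schwarz inequality and (S.3),
$$\mathrm E_\theta|T_V-T_\theta|=\int\mathrm E_\theta\big\{h(v\mid X)\,|T_v-T_\theta|\big\}\,dv\le C.$$
Next, $-\log h(V\mid X)$ equals $-d\log(b/2)$ plus a sum of $d$ standard exponential variables. Also $\mathrm E|Z|\le3$, because $\alpha_V\ge1$ and $\beta=1/3$. Therefore
$$\mathrm E_\theta\big|Y-T_\theta+\tfrac d2\log n\big|\le C.\tag{S.4}$$

*Step 2: evidence for the point $\theta$.* We construct an e-value $B_\theta$ with
$$\mathrm E_\theta\big(T_\theta-\tfrac{\kappa_\theta}2\log n-\log B_\theta\big)_+\le C.\tag{S.5}$$
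Let $\varphi(v)=(\sqrt n/2)^de^{-\sqrt n|v-\theta|}$, which is a probability density.

If $\kappa_\theta=1$, put $y_\theta=nD_\theta-\frac d2\log n$ and
$$B_\theta=\varphi(V)\,\frac{e^{-|Y-y_\theta|/\sqrt n}}{2\sqrt n}\,e^Y.$$
The first bound in (2.3) gives $\mathrm E_0B_\theta\le1$. By (S.4) and $\operatorname{Var}_\theta T_\theta\le n\varepsilon^2$, we have $\mathrm E_\theta|Y-y_\theta|\le C\sqrt n$. Now (S.5) follows from (S.3) and (S.4).

If $\kappa_\theta=0$, put
$$B_\theta=\tfrac12+\tfrac12(1-1/\alpha_V)\,\varphi(V)\,e^Y.$$
The second bound in (2.3) gives $\mathrm E_0B_\theta\le1$. The set $\mathcal K\cap\Theta_<$ is compact. So, after decreasing $r_0$, the factor $1-1/\alpha_V$ is bounded away from zero on the event $|V-\theta|\le r_0$. On that event, (S.3) and (S.4) give the required bound. Its complement has probability at most $C/n$, and there $T_\theta-\log B_\theta\le n\varepsilon+\log2$. This proves (S.5).

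*Step 3: the prior.* Assume $n^{-1/2}\le r_0$. Assume also $\Pi_n(\theta)>0$, since otherwise (a) is trivial. Let $\bar p$ be the average of $p_v$ under $\Pi$ conditioned on $|v-\theta|\le n^{-1/2}$. Then $m_1\ge\Pi_n(\theta)\bar p$. Convexity, data processing and (S.1) give $\mathrm{KL}(p_\theta\|\bar p)\le C$. Hence
$$\mathrm E_\theta\Big(\log\frac{\Pi_n(\theta)p_\theta}{m_1}\Big)_+\le\mathrm{KL}(p_\theta\|\bar p)+\mathrm E_\theta\Big(\log\frac{\bar p}{p_\theta}\Big)_+\le C+1.\tag{S.6}$$
The expression inside the positive part in (a) equals
$$\Big(T_\theta-\frac{\kappa_\theta}2\log n-\log B_\theta\Big)+\log\frac{B_\theta m_0}{p_\theta}+\log\frac{\Pi_n(\theta)p_\theta}{m_1}.$$
We have $\mathrm E_\theta(B_\theta m_0/p_\theta)=\mathrm E_0B_\theta\le1$. Together with (S.5) and (S.6), this proves (a).

*Step 4: upper bounds.* Return to a general $P$, and let $p$ be the corresponding density of the release. Suppose that $\Pi\{|\theta-\theta_*|\le r\}\le Cr^\gamma$ for all $r>0$. For $a>0$, let $\Omega_a=\{|V-\theta_*|\le a/b\}$. Applying (S.3) to each $P_\theta$,
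$$\mathrm E_P\Big(\frac{m_1}p\mathbf 1_{\Omega_a}\Big)=\int\mathrm P_\theta(\Omega_a)\,\Pi(d\theta)\le C_a\int e^{-b|\theta-\theta_*|}\Pi(d\theta)\le C_a'n^{-\gamma/2}.$$
Under $P$, the event $\Omega_a$ fails with probability at most $C/a^2$. Hence $m_1/p=O_p(n^{-\gamma/2})$. Taking $P=Q$ proves (c).

For (b), take $P=P_\theta$ and $\gamma=d$, so that $m_1/p_\theta=O_p(n^{-d/2})$. Lemma 2.1 with $G=e^{-u}p_\theta/m_0$, together with Lemma 2.2, gives
$$\log(p_\theta/m_0)\le T_\theta-\tfrac{\kappa_\theta}2\log n+O_p(1).$$
Thus $\log\mathrm{BF}_{10}\le S_\theta+O_p(1)$. The reverse inequality follows from (a), since $n^{d/2}\Pi_n(\theta)$ has a positive limit. $\square$

**Proof of Corollary 3.2.1.** The upper bound follows from Theorem 3.1, because the prior density is bounded.

For the lower bound, partition the support into at most $Cn^{d/2}$ sets of diameter at most $n^{-1/2}$. Each set contributes at most $1$ to $\int\Pi_n(\theta)^{-1}\Pi(d\theta)$. Jensen's inequality then gives $\int\log\Pi_n(\theta)\,\Pi(d\theta)\ge-\frac d2\log n-C$. Now integrate Theorem 3.2(a) against $\Pi$. $\square$

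**Proof of Corollary 3.2.2.** We check the assumptions in turn.

*(A1).* The moment bounds hold on every bounded range of $\lambda$, including $\lambda=0$. This is immediate for $z$. For $t$ and $F$, $f_\lambda$ is a smooth positive function of $\lambda$ and of a variable confined to a compact interval, namely $x/\sqrt{\nu+x^2}$ or $kx/(m+kx)$. For $\chi^2$, termwise comparison of power series gives $f_\lambda(x)\le\cosh\sqrt{\lambda x}$ and $|\partial_\lambda\ell_\lambda(x)|\le1+x$. Each $f_\lambda$ is monotone in $x$, which gives the oscillations in the table. These are continuous for $\lambda\ne0$.

*(A2).* For $z$ and $t$, take $\psi=\mathbf 1\{x>0\}$, so that $\theta=\Phi(\lambda)$. For $\chi^2$ and $F$, take $\psi=\mathbf 1\{x>1\}$. The Poisson mixture representation gives $\theta=\mathrm Ea_J$, where $J$ is Poisson with mean $\lambda/2$ and $a_j$ is strictly increasing. Hence $d\theta/d\lambda=\frac12\mathrm E(a_{J+1}-a_J)>0$. In all four cases, the reparametrization is smooth with positive derivative, also at $\lambda=0$.

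*(A3).* On $\Theta_>$, the continuous function $\ell_\lambda$ takes values below $c_\lambda$ and above $c_\lambda+\varepsilon$. The set in (A3) therefore contains an interval. The function $\partial_\lambda f_\lambda$ is analytic in $x$, and it is not identically zero because $d\theta/d\lambda>0$. So it cannot vanish on that interval.

Theorem 3.2(b) now gives the two cases with $\lambda\ne0$.

For $\lambda=0$, the prior mass of $\{|\lambda|\le r\}$ has exact order $r^\gamma$ as $r\to0$. Theorem 3.2(c) gives the upper bound. Since (S.1) holds at $\lambda=0$, so does (S.6) with $m_0$ in place of $p_\theta$. This gives the matching lower bound. Neither argument uses privacy, so both apply to the release $(X,V)$, whose Bayes factor is the non-private one. $\square$

### S.3 Proof of Theorem 4.1

On $\Theta(L,I,H)$, equation (2.1) reads
$$e^{c_\theta}=\frac{1-\sum_{j\in I}\theta_j}{Q(L)+e^\varepsilon Q(H)}.$$
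Thus $g_\theta$ and $\widetilde P_\theta$ depend only on $\theta_I=(\theta_j)_{j\in I}$. Let $\psi$ be the vector of indicators of the cells in $I$. Its mean is $\theta_I$ under both $P_\theta$ and $\widetilde P_\theta$.

*Lower bound.* Run Algorithm 1 with this $\psi$ and with $r$ in place of $d$. Set $g_v=g_{\theta'}$ if $v=\theta'_I$ for some $\theta'\in\Theta(L,I,H)$, and set $g_v=0$ otherwise. When $r=0$, omit the pilot and take $h=1$.

For $v$ near $\theta_I$, adjusting one cell of $H$ produces such a $\theta'$ with $|\theta'-\theta|\le C|v-\theta_I|$. The multinomial model satisfies (A1), so Lemma S.1 holds with $|v-\theta_I|$ on the right. Hence (S.4) holds with $r$ in place of $d$. By (2.3),
$$B=2^{-r}e^{-|V|}\,\frac{e^{-|Y|/n}}{2n}\,e^Y$$
is an e-value. By (S.3) and (S.4), it satisfies $\mathrm E_\theta\log B\ge nD_\theta-\frac{r+2}2\log n-C$ on the support of $\Pi$. Under $m_1$, Jensen's inequality gives $\mathrm E\log(B/\mathrm{BF}_{10})\le\log\mathrm E_0B\le0$. This proves the lower bound.

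*Upper bound.* Use as coordinates all cell probabilities except one in $H$. Cover the support of $\Pi$ by finitely many closed boxes inside $\Theta(L,I,H)$. Since the prior density is bounded, it suffices to bound
$$\int\mathrm E_\theta\Big(\log\mathrm{BF}_{10}-T_\theta+\frac{r+2}2\log n\Big)_+d\theta\tag{S.7}$$
over each box, uniformly in the release.

Pick $j\in L$. Hold the other coordinates fixed, and draw $\theta_j$ uniformly from its side of the box. Neither $g$ nor $\widetilde P$ depends on $\theta_j$. The resulting mixture of couplings therefore still satisfies (2.2), and $\widetilde X$ is independent of $\theta_j$. The replacement probability $\rho(j)=1-\theta_j/\widetilde P(j)$ has density at most $C$.

Let $\tilde n_j$ be the number of entries of $\widetilde X$ in cell $j$. Given $\widetilde X$, the count $N$ is a mixture of $\mathrm{Binomial}(\tilde n_j,\rho(j))$ variables plus an independent count. Consequently,
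$$A\le C\max_i\int_0^1\binom{\tilde n_j}{i}u^i(1-u)^{\tilde n_j-i}du=\frac{C}{\tilde n_j+1}.$$
Since $\tilde n_j$ is binomial and $\widetilde P(j)\ge e^{-\varepsilon}Q(j)$, this gives $\mathrm EA\le C/n$.

Apply Lemma 2.1 with
$$G(o,x)=e^{-u}\,\mathrm{BF}_{10}(o)\,n^{r/2}e^{-\xi(x)},\qquad\xi(x)=\sqrt n\,|\bar\psi(x)-\theta_I|.$$
Put $\Lambda=\log\mathrm{BF}_{10}-T_\theta(X)+\frac r2\log n-\xi(\widetilde X)-\log A$. Integrate over the coordinates that were held fixed. As $\int n^{r/2}e^{-\xi(x)}d\theta_I\le2^r$, the integral of $\mathrm P(\Lambda>u)$ is at most $Ce^{-u}$.

The positive part in (S.7) is at most $\Lambda_++\xi(\widetilde X)+nA$, and each of these terms has bounded integrated mean. $\square$
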